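# Offbeat: On Solar-Powered Coverage with Non-Integer Charging Ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study activation scheduling for identical solar-powered sensors whose utility is a fixed non-decreasing submodular function, given by a value oracle. Earlier work assumes that the ratio $\rho$ of recharge time to discharge time, or its reciprocal, is an integer. We ask whether this assumption matters, and show that it does. For rational $\rho$, let $\gamma(\rho)$ be the best approximation ratio of a randomized algorithm making subexponentially many queries. We determine $\gamma$ exactly at every half-integer and on an interval below every positive integer. We prove that $\gamma$ is not monotone: every positive integer is a strict local minimum. The known guarantee $1-(\rho/(1+\rho))^{1+\rho}$ is strictly exceeded at every non-integer $\rho$, even against schedules that use partially charged sensors. Equivalently, for rational $p$, the correlation gap bound $1-(1-p)^{1/p}$ at uniform marginals $p$ is tight only when $1/p$ is an integer.**

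***Index Terms*—Rechargeable sensors, duty cycle, submodular utility, approximation threshold, correlation gap.**

## I. Introduction

A solar-powered sensor works until its battery is empty and then rests until it is full. Tang *et al.* [1] asked how to stagger these cycles so as to maximize a submodular coverage utility, and gave a greedy $1/2$-approximation. Their model has one physical parameter, the ratio $\rho$ of resting time to working time. They take $\rho$ or $1/\rho$ to be an integer and regard this as a matter of presentation. Since $\rho$ is set by the weather, it is natural to ask what happens in between.

*Integer ratios:* Here a schedule is a partition of the sensors into $1+\rho$ shifts, so the problem is submodular welfare with identical utilities. Its optimal ratio is known [2]–[5] to be
$$\beta(\rho)=1-\Big(\frac{\rho}{1+\rho}\Big)^{1+\rho}.$$
Standard arguments give this guarantee for other $\rho$ too. One might expect it to remain optimal for all $\rho\ge1$, because it is optimal throughout that range for choosing a single set containing a $1/(1+\rho)$ fraction of the sensors [6], [7].

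*Non-integer ratios:* Shifts now fail to tile the period. We show that this mismatch rules out the hardest utility functions, so the optimal ratio $\gamma(\rho)$ rises and falls with $\rho$.

Throughout, $\rho$ is rational, the sensors are identical, the utility is the same in every slot, and hardness refers to value queries. Write $q=\rho/(1+\rho)$, and let $N$ be any positive integer. Our contributions are the following.

1) *A better guarantee off the integers:* For non-integer $\rho$ we give an explicit lower bound on $\gamma(\rho)$ that exceeds $\beta(\rho)$. It implies that $N$ is a strict local minimum of $\gamma$ (Theorems 4.1 and 4.2).

2) *Exact thresholds:* We prove (Theorems 4.3 and 4.5) that
$$\gamma(\rho)=\begin{cases}1-\dfrac{(2N+1)q^{N+1}-q^{2N+1}}{2N},&\rho=N-\frac12,\\[2mm] 1-q^{N+1},&N-\frac1{4(N+1)^2}\le\rho\le N.\end{cases}$$

3) *Partial charging:* If sensors may switch on and off freely within their energy budget, $\beta(\rho)$ is still optimal only at integers. A companion bound, stronger for $\rho<1$, is optimal only when $1/\rho$ is an integer (Theorems 5.1 and 5.2). In this model we prove that the gaps are positive but do not estimate them.

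**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $k$, $T$ | Discharge time and charging period, in slots |
| $\rho$, $\alpha$ | $(T-k)/k$ and $1+\rho$ |
| $p$, $q$ | Duty cycle $k/T=1/\alpha$, and $1-p$ |
| $R_b$ | Random set that *omits* each element independently with probability $b$ |
| $S+i$, $S-i$ | $S\cup\{i\}$ and $S\setminus\{i\}$ |

## II. Problem Formulation

### A. Network and Charging Model

There are $n$ sensors, and the working time is a fixed multiple of $T$ slots. Fix $0<k<T$. A schedule is feasible if each sensor's active runs last at most $k$ slots and are separated by at least $T-k$ inactive slots. In a *phase schedule*, a sensor with phase $i\in\mathbb Z_T$ is active in slots $i,\dots,i+k-1$ modulo $T$.

### B. Utility Functions

An active set $S$ earns $U(S)$, where $U$ is non-decreasing and submodular and $U(\emptyset)=0$. It is convenient to work with lost utility. Let $h$ be non-increasing and supermodular, and put
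$$w_i(S)=h(S)-h(S+i),\qquad \varphi(b)=\mathbb E\,h(R_b).$$
We use the following standard facts. The function $\varphi$ is non-decreasing and convex, and
$$h(S)-h(S\cup A)\le\sum_{i\in A}w_i(S),\qquad b\varphi'(b)=\mathbb E\sum_i w_i(R_b).\tag{1}$$

Also, every supermodular $g$ satisfies $\mathbb E\,g(R_b\cap A)\le b\,g(\emptyset)+(1-b)g(A)$ [8, Lemma 2.2]. Applying this one block at a time gives the *merging inequality*: if the ground set is split into blocks, and whole blocks are omitted independently with probability $b$, then the expected value of $h$ is at least $\varphi(b)$.

### C. Problem Statement

Let OPT be the largest average utility per slot. Within any $T$ consecutive slots, a sensor's activity fits in a cyclic interval of length $k$. Repeating the best period therefore shows that some phase schedule is optimal. Define
$$\gamma(\rho)=\inf_U\frac{\mathbb E\,U(R_q)}{\mathrm{OPT}},$$
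over all $n$ and all nonzero $U$. Section III shows that this number depends only on $\rho$ and cannot be beaten with subexponentially many queries. Section IV attains it and studies its value.

## III. Hardness of the Problem

A *normal form* consists of a non-increasing supermodular $h$ on a finite set $X$, with $h(\emptyset)=1$ and $h(X)=0$, and a random set $O$ such that $h(O)=0$ always and $\Pr[i\in O]=p$ for all $i$. It is a *cyclic $(k,T)$-form* if $X=\mathbb Z_T$, $h$ is rotation invariant, and $O$ is a uniformly random interval of length $k$.

**Lemma 3.1:** $1-\gamma(\rho)$ is the maximum of $\varphi(q)$ over cyclic $(k,T)$-forms. If $k/T\le k'/T'<1$, the function $\varphi$ of any cyclic $(k,T)$-form is pointwise at most that of some cyclic $(k',T')$-form.

*Proof:* Take $U$ and a phase schedule of value $v>0$. For $J\subseteq\mathbb Z_T$, let $f(J)$ be the utility of the sensors with phases in $J$. Let $\bar f$ be the average of $f$ over rotations, so that $\bar f=v$ on every interval of length $k$. Truncation preserves monotone submodularity, so $h=1-\min(\bar f/v,1)$ is a cyclic form. By merging,
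$$\mathbb E\,U(R_b)\ge v(1-\varphi(b))\quad\text{for all }b.\tag{2}$$
Conversely, a cyclic form gives the instance $U=1-h$, in which assigning phase $i$ to sensor $i$ achieves $\mathrm{OPT}=1$. The cyclic forms make up a polytope, so the maximum is attained.

For the second claim, take $U=1-h$ and let sensor $i$ be active on the arc $[i,i+k)$ of a circle of length $T$. Inspect $T'$ equally spaced instants. Each has utility $1$, and each sensor is active at no more than $k'$ of them, which are cyclically consecutive. Hence $U$ has a $(k',T')$ phase schedule of value $1$, and (2) applies. ∎

We use the following construction of Vondrák [5, Lemmas 3.1 and 3.2]. Let $f\ge0$ be non-decreasing and submodular on $X$, invariant under a transitive group, with multilinear extension $F$. For $S\subseteq X\times[\ell]$, let $x(S)\in[0,1]^X$ list the densities of $S$ in the clusters $\{i\}\times[\ell]$. For each $\eta>0$ there is $\delta>0$ such that, for every $\ell$, there are non-decreasing submodular functions $\hat f,\hat g$ on $X\times[\ell]$ with these properties:

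- $|\hat f(S)-F(x(S))|\le\eta$;
- $\hat g(S)$ depends only on $|S|$;
- $\hat f(S)=\hat g(S)$ whenever all coordinates of $x(S)$ are within $\delta$ of their mean.

**Theorem 3.2:** For fixed $k,T$ and $\epsilon>0$, every randomized $(\gamma(\rho)+\epsilon)$-approximation makes $2^{\Omega(n)}$ value queries.

*Proof:* Apply the construction to $f=1-h$, where $h$ attains the maximum in Lemma 3.1. Take $\delta\le\eta$, and subtract the constant $\hat f(\emptyset)=\hat g(\emptyset)$ from both functions. Let $U$ be $\hat f$ with its $n=T\ell$ elements randomly relabeled. Then $\mathrm{OPT}\ge1-O(\eta)$.

Fix the algorithm's coins and list its queries and output sets on input $\hat g$. By Hoeffding's inequality, each listed set has all cluster densities within $\delta$ of their mean, except with probability $e^{-\Omega(n)}$. Unless the list is exponentially long, the algorithm thus behaves identically on $U$ with probability $1-o(1)$.

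In that event, an output set of density $x$ earns at most $1-\varphi(1-x)+O(\eta)$. This bound is concave and non-decreasing in $x$, and the average density is at most $p$. So the schedule earns at most $\gamma(\rho)+O(\eta)$. Choosing $\eta$ small completes the proof. ∎

## IV. Scheduling Scheme

The scheme is the familiar use of random offsets [9], [10]. What is new is its analysis.

> **Algorithm 1** Random Phase Activation
> **Input:** The sensors, $k$ and $T$.
> **Output:** A phase schedule.
> Each sensor independently draws a uniform phase from $\mathbb Z_T$.

In every slot the active set is distributed as $R_q$. So Algorithm 1 has expected ratio $\gamma(\rho)$, which is optimal by Theorem 3.2.

We will repeatedly use one identity. If $\psi$ is continuously differentiable on $(0,1]$ and $\psi(1)=0$, then integrating $(u^{-s}\psi)'$ gives, for any $s$,
$$\psi(b)=\int_b^1\Big(\frac bu\Big)^{s}\big(s\psi(u)-u\psi'(u)\big)\frac{du}{u}.\tag{3}$$

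### A. Arbitrary $\rho$

Let $m=\lceil\alpha\rceil$ and $\theta=m-\alpha$. If $\theta=0$, put $\Lambda(\rho)=q^m$. Otherwise put $s=\alpha/\theta$ and
$$\Lambda(\rho)=q^m+\theta\int_q^1\Big(\frac qu\Big)^su^{m-1}du=q^m+\theta\,\frac{q^m-q^s}{s-m},$$
where the last expression is read as a limit when $s=m$.

**Theorem 4.1:** $1-\Lambda(\rho)\le\gamma(\rho)\le1-q^m$. For integer $\rho$, both bounds equal $\beta(\rho)$. For all other $\rho$, $1-\Lambda(\rho)>\beta(\rho)$.

*Proof:* For the upper bound, take $m$ sensors and $U(S)=\min(|S|,1)$. The phases $0,k,\dots,(m-1)k$ cover every slot, whereas $\mathbb E\,U(R_q)=1-q^m$.

For the lower bound, fix a cyclic form and lay $m$ intervals of length $k$ end to end around $\mathbb Z_T$. They cover an interval $C$ of length $mk-T=\theta k$ twice and everything else once. Deleting $C$ leaves $m$ disjoint blocks, and $h$ vanishes on the union of $C$ with any one of them. By merging,
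$$\mathbb E\,h(R_u\cup C)\le u^mh(C).$$
This settles the case $\theta=0$.

Suppose $\theta>0$. By supermodularity and rotation invariance, the value of $h$ on an interval is convex in its length. Hence $h(C)\le1-\theta$. By (1) and symmetry,
$$\mathbb E\,h(R_u\cup C)\ge\varphi(u)-\frac{|C|}{T}u\varphi'(u).$$
Since $|C|/T=1/s$, we obtain $s\varphi-u\varphi'\le(s-\alpha)u^m$. Thus $\psi=\varphi-u^m$ satisfies $s\psi-u\psi'\le\theta u^m$, and (3) gives $\varphi(q)\le\Lambda(\rho)$.

Finally, $\psi=u^\alpha-u^m$ satisfies
$$s\psi-u\psi'=\theta u^m+(s-\alpha)(u^\alpha-u^m)>\theta u^m$$
on $(0,1)$. So (3) gives $q^\alpha>\Lambda(\rho)$. ∎

**Theorem 4.2:** Every positive integer $N$ is a strict local minimum of $\gamma$.

*Proof:* Since $\beta$ is strictly decreasing, $\gamma(\rho)\ge\beta(\rho)>\beta(N)=\gamma(N)$ for $\rho<N$.

Now let $\rho=N+x$ with $x>0$ small, and put $\nu=N+1$ and $q_0=1-1/\nu$. Then $m=\nu+1$ and, up to $O(x^2)$,
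$$q=q_0+\frac{x}{\nu^2},\qquad s=\nu+(\nu+1)x,\qquad\frac{\theta}{m-s}=1+\nu x.$$
Substituting gives
$$\Lambda(\rho)=q_0^{\nu}\Big[1+x\Big(\frac{\nu}{\nu-1}+(\nu+1)\ln q_0\Big)+O(x^2)\Big].$$
We have $-\ln q_0>2/(2\nu-1)$, and $2(\nu+1)/(2\nu-1)\ge\nu/(\nu-1)$ for $\nu\ge2$. So the coefficient of $x$ is negative, and $\gamma(\rho)>1-q_0^\nu=\gamma(N)$. ∎

### B. $\rho=N-1/2$

**Theorem 4.3:** If $\rho=N-\frac12$ for a positive integer $N$, then
$$\gamma(\rho)=1-\frac{(2N+1)q^{N+1}-q^{2N+1}}{2N}.$$

*Proof:* Take $k=2$ and $T=2N+1$. Then $m=N+1$, $\theta=\frac12$ and $s=T$, so the stated value is $1-\Lambda(\rho)$. It remains to give a matching instance.

Place $T$ targets on a cycle. For $i\in\mathbb Z_T$, let sensor $i$ cover targets $iN,\dots,iN+N-1$ modulo $T$. Since $\gcd(N,T)=1$, each arc of $N$ targets belongs to exactly one sensor. Define
$$U(S)=\min\Big(1,\frac{\text{number of targets covered by }S}{2N}\Big).$$
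Sensors $i$ and $i+1$ together cover $2N$ targets, so $\mathrm{OPT}=1$.

If $S\ne\emptyset$, the uncovered targets form at most one arc, because two such arcs would require $2N+2$ targets. Hence $2N(1-U(S))$ equals the number of adjacent pairs of uncovered targets. If $S=\emptyset$, it is one less than that number. Each adjacent pair is met by exactly $N+1$ sensors. Therefore
$$2N\big(1-\mathbb E\,U(R_q)\big)=Tq^{N+1}-q^T.\qquad∎$$

### C. $\rho$ Slightly Below an Integer

Here we show that the *upper* bound of Theorem 4.1 is exact. When $T=mk-1$, the overlap $C$ is a single element. The preceding proof then yields $\varphi(u)\le u^m$ unless a single element is worth less than $m/T$. The next lemma shows that such a deficit forces slack elsewhere in that proof.

**Lemma 4.4:** Let $m\ge2$, $k\ge3$ and $T=mk-1$. For a cyclic $(k,T)$-form, put $w=1-h(\{0\})$ and $d=\max(m-Tw,0)$. Then for all $u\in[0,1]$,
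$$\mathbb E\,h(R_u+0)\le u^m\Big[1-w-\frac dm(1-u)^2u^{m-2}\Big].$$

*Proof:* Relabel element $i$ as $mi\bmod T$. This is a bijection because $mk\equiv1$. In the new labels $h$ is still rotation invariant, and it vanishes on every set
$$O_x=\{x,x+m,\dots,x+(k-1)m\}.$$
Partition $\mathbb Z_T\setminus\{0\}$ into the $2m$ blocks
$$\begin{aligned}A_r&=\{r,r+m,\dots,r+(k-3)m\}&&(1\le r\le m),\\ B_r&=\{r+(k-2)m,\ r+(k-1)m\}\setminus\{0\}&&(1\le r<m),\\ B_m&=\{(k-1)m\}.\end{aligned}$$
The set $A_r\cup B_r\cup\{0\}$ contains $O_r$ if $r<m$, and $O_0$ if $r=m$. For $r<m$, the set $A_{r+1}\cup B_r\cup\{0\}$ contains $O_{r+(k-2)m}$, again because $mk\equiv1$. So $h$ vanishes on all these sets.

*Step 1: bounding the deficit.* Let $y_\ell$ be the value of $h$ on the complement of $\ell$ consecutive labels. By supermodularity, $y_\ell$ is convex in $\ell$. Also $y_{m-1}=0$, since $O_0$ avoids $\{1,\dots,m-1\}$. Hence
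$$m\,y_{2m-2}\le(m-1)\,y_{2m-1}.$$
Adding the element $m$ to the complement of $\{1,\dots,2m-1\}$ produces a superset of $O_0$. Thus $y_{2m-1}\le w$.

Put $\mu=h(A_m+0)-h\big((A_1\cup\dots\cup A_m)+0\big)\ge0$. The first term is at least $1-(k-1)w$ by (1), and the second is $y_{2m-2}$. Therefore
$$m\mu\ge m-m(k-1)w-(m-1)w=m-Tw.$$
For $r<m$, let $\delta_r=h(A_{r+1}+0)-h\big((A_{r+1}\cup A_r)+0\big)\ge0$. Add $A_{m-1},\dots,A_1$ in turn to $A_m+0$. By diminishing returns, adding $A_r$ lowers $h$ by at most $\delta_r$. So
$$\sum_{r<m}\delta_r\ge\mu\ge d/m.\tag{4}$$

*Step 2: finding the slack.* For $S\ni0$, define
$$I_r(S)=h(S)-h(S\cup A_r)-h(S\cup B_r).$$
This is nonnegative by supermodularity, since $h(S\cup A_r\cup B_r)=0$. For $r<m$ we also have $I_r(A_{r+1}+0)=\delta_r$, because the last term vanishes.

Omit each of the $2m$ blocks independently with probability $u$. Let $S_r$ consist of $0$ and the retained blocks of index at least $r$, and let $e_r=\mathbb E\,h(S_r)$. Then $e_{m+1}=1-w$. Expanding over the four outcomes for $A_r$ and $B_r$ gives
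$$e_r=u\,e_{r+1}-u(1-u)\,\mathbb E\,I_r(S_{r+1}).$$
For $r<m$, the event $S_{r+1}=A_{r+1}+0$ has probability $(1-u)u^{2(m-r)-1}$. Keeping only these events and unrolling the recursion,
$$e_1\le u^m(1-w)-(1-u)^2\sum_{r<m}u^{2m-r-1}\delta_r.$$
By merging, $\mathbb E\,h(R_u+0)\le e_1$. The claim follows from $u^{2m-r-1}\ge u^{2m-2}$ and (4). ∎

**Theorem 4.5:** Let $N$ be a positive integer. If $N-\frac1{4(N+1)^2}\le\rho\le N$, then $\gamma(\rho)=1-q^{N+1}$. For $N=1$, this holds for all $\frac56\le\rho\le1$.

*Proof:* Let $m=N+1$, and take the auxiliary parameters $k=4m^2$ and $T=mk-1$. The hypothesis says that $1-k/T\le q\le1-1/m$. By Lemma 3.1 and Theorem 4.1, it suffices to show that $\varphi(q)\le q^m$ for every cyclic $(k,T)$-form.

By (1) and symmetry, $T\varphi-u\varphi'=T\,\mathbb E\,h(R_u+0)$. Also $T(1-w)\le T-m+d$. Apply Lemma 4.4, and then (3) with $s=T$ and $\psi=\varphi-u^m$:
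$$\varphi(q)-q^m\le d\,q^T\int_q^1u^{m-1-T}\Big[1-\frac Tm(1-u)^2u^{m-2}\Big]du.$$
The probability density proportional to $u^{m-1-T}$ on $[q,\infty)$ has mean $q+q/(T-m-1)$. Restricting it to $[q,1]$ lowers the mean. By Jensen's inequality and $u\ge q$, the integral is therefore nonpositive provided that
$$T\,q^{m-2}\Big(1-q-\frac{q}{T-m-1}\Big)^2\ge m\tag{5}$$
and the term in parentheses is positive.

Since $T-m-1\ge m(k-2)$ and $k\ge16$, that term is at least $13/(14m)$. Next, $q^{m-2}\ge1/e$: this is trivial for $m=2$, and otherwise follows from $q\ge1-1/(m-1)$. Finally, $T\ge\frac{31}{8}m^3$. So the left side of (5) is at least $\frac{31}{8}\cdot\frac{169}{196}\cdot\frac me>m$.

For $N=1$, use $k=6$ and $T=11$ instead, which covers $\rho\ge\frac56$. The left side of (5) is then at least $11(7/16)^2>2$. ∎

## V. Discussion on Other Charging Models

One might suspect that these effects come only from requiring full cycles. Suppose instead that partially charged sensors may be activated. We model this by cutting the period into any number $M$ of equal subslots, with $pM$ an integer, and letting each sensor work in any $pM$ of them.

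The optimum becomes $\mathrm{OPT}^+=\max\mathbb E\,U(O)$, over all random sets $O$ with marginals $p$. (This linear program has a rational optimal solution, which fixes $M$.) The ratio of Algorithm 1 is then the correlation gap at uniform marginals,
$$\kappa(\rho)=\inf_U\frac{\mathbb E\,U(R_q)}{\mathrm{OPT}^+}\le\gamma(\rho).$$

Section III carries over once phases are replaced by $pM$-subsets of the subslots, and rotations by all permutations of the subslots. This group is transitive on both subslots and subsets. Thus $1-\kappa(\rho)$ is the supremum of $\varphi(q)$ over all normal forms. Counting output sets as queries, $\kappa(\rho)$ is the optimal ratio in this model.

There is no longer a bound on the size of a normal form, so we must also exclude tightness in the limit.

**Theorem 5.1:** $\kappa(\rho)\ge\beta(\rho)$, with equality if and only if $\rho$ is an integer.

*Proof:* By (1), $\sum_{i\in O}w_i(S)\ge h(S)$ for all $S$. Averaging gives $pb\varphi'\ge\varphi$, so $\varphi(b)/b^\alpha$ is non-decreasing and at most $1$. This is the known bound. Equality at integers follows from Theorem 4.1.

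Now suppose that $\alpha$ is not an integer and that $\varphi(q)\to q^\alpha$ along a sequence of normal forms. By the monotonicity just noted, $\varphi(b)\to b^\alpha$ throughout $[q,1]$.

Draw independent copies $O_1,O_2,\dots$ of $O$. Let $D_j$ be the set of elements lying in *at least two* of $O_1,\dots,O_j$. For $j\ge1$, define
$$\varphi_j(b)=\mathbb E\,h(R_b\cup D_j),\qquad a_j(b)=\mathbb E\sum_{i\in O_1}w_i(R_b\cup D_j).$$
We claim that
$$\varphi_j-pj\,a_j\ \le\ \varphi_{j+1}\ \le\ a_{j+1}\ \le\ p\,(b\varphi_j'-j\,a_j).\tag{6}$$

Call $w_i(R_b\cup D_j)$ the weight of $i$. The expected total weight is $b\varphi_j'$. Elements of $D_j$ have weight zero, so by exchangeability $Y=O_1\cup\dots\cup O_j$ has expected weight $ja_j$.

- The first inequality follows from (1), since $D_{j+1}=D_j\cup(Y\cap O_{j+1})$ and $O_{j+1}$ is independent of $Y$ and the weights.
- The second is $\sum_{i\in O_1}w_i(S)\ge h(S)$ with $S=R_b\cup D_{j+1}$.
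- For the third, compute $a_{j+1}$ by summing over $O_{j+1}$ instead of $O_1$. Elements of $O_{j+1}\cap Y$ lie in $D_{j+1}$ and contribute zero. Each element of $O_{j+1}\setminus Y$ contributes at most its weight.

Let $\pi_j=\prod_{l=0}^{j-1}(1-lp)$. We show by induction that $\varphi_j$ and $a_j$ both converge to $\pi_jb^\alpha$ on $(q,1)$. Recall that when convex functions converge pointwise to a differentiable function on an open interval, their derivatives converge too.

For $j=1$, the claim follows from $\varphi_1=\varphi$ and $a_1=pb\varphi'$. If it holds for $j$, then $b\varphi_j'\to\alpha\pi_jb^\alpha$, because $\varphi_j$ is convex. Both ends of (6) then converge to $(1-jp)\pi_jb^\alpha=\pi_{j+1}b^\alpha$, which completes the induction.

Take $j=\lceil\alpha\rceil$. Since $\alpha$ is not an integer, $\pi_j>0$ and $\pi_{j+1}<0$. This contradicts $\varphi_{j+1}\ge0$. ∎

The next bound exceeds $\beta(\rho)$ when $\rho<1$. It accounts for the other integrality assumption in [1].

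**Theorem 5.2:** Both $\kappa(\rho)$ and $\gamma(\rho)$ are at least $1-qp^{1/\rho}$. For each of them, equality holds if and only if $1/\rho$ is an integer.

*Proof:* See the Appendix. ∎

## VI. Evaluation

We ran no experiments. Table II evaluates the exact formulas proved above.

**TABLE II. Known guarantee and optimal ratio**

| $\rho$ | 1/2 | 5/6 | 1 | 3/2 | 2 | 5/2 | 3 | 7/2 |
|---|---|---|---|---|---|---|---|---|
| $\beta$ | .8075 | .7644 | .7500 | .7211 | .7037 | .6920 | .6836 | .6773 |
| $\gamma$ | .8519 | .7934 | .7500 | .7494 | .7037 | .7121 | .6836 | .6928 |

The testbed of [1] had $\rho=3$, where the optimal ratio is lower than at both $\rho=5/2$ and $\rho=7/2$. The gains over $\beta$ are a few percentage points in this range, and they vanish as $\rho\to\infty$.

## VII. Related Work

The model and the greedy guarantee are from Tang *et al.* [1], who also proposed partial charging as future work. For coverage utilities and integer $\rho$, the problem is Set $k$-Cover, for which Abrams *et al.* [9] analyzed random assignment. The optimal ratios for submodular welfare are established in [2]–[5], and Vondrák [2] observed that random assignment is optimal for identical utilities. Theorem 3.2 is a direct application of his symmetry gap construction [5]. In [10], Papadigenopoulos and Caramanis used random offsets to obtain an asymptotic ratio of $1-1/e$ for unit-length activations with unequal integer delays.

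The correlation gap bound $1-1/e$ is due to Calinescu *et al.* [11], and the term comes from Agrawal *et al.* [12]. The opening argument of Theorem 5.1 follows [11] and [4].

The closest work concerns choosing one set of density $c$. In [6], Filmus *et al.* gave the ratio $1-(1-c)^{1/c}$, with matching hardness when $1/c$ is an integer. In [7], Feldman and Kuhnle settled all densities, and showed that this formula is optimal for every $c\le1/2$. They needed a new kind of hard instance, noting that symmetry gaps seem to reach the bound only at integer $1/c$. Theorem 5.1 proves this limitation for rational $c$ and transitive symmetry groups, since the orbit of an optimal set then has uniform marginals. We know of no earlier counterpart of Theorems 4.2, 4.3 or 4.5.

## VIII. Conclusion

Integer charging ratios are the locally hardest cases of solar-powered coverage. We found the optimal ratio at all half-integers and on an interval below each positive integer. For general rational $\rho$, Lemma 3.1 expresses $\gamma(\rho)$ as a finite linear program, but we have no closed form. We also do not know whether the intervals in Theorem 4.5 can be given a width independent of $N$, or how large the gaps in Section V are.

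## Appendix

**Proof of Theorem 5.2:**

*The bound.* Fix a normal form and let $\chi(b)=\mathbb E\,h(R_b\cap O)$. This function is convex, with $\chi(0)=0$ and $\chi(1)=1$, so $\chi(b)\le b$. Supermodularity gives
$$h(S\cap O)-h(S)\ge\sum_{i\notin O}\big(h(S-i)-h(S)\big).$$
Take $S=R_b$ and average, using $\mathbb E\sum_i(h(R_b-i)-h(R_b))=(1-b)\varphi'(b)$. This yields $\varphi+q(1-b)\varphi'\le\chi$. Integrating from $\varphi(0)=0$,
$$\varphi(q)\le\frac{p^{1/q}}{q}\int_0^q\frac{\chi(b)\,db}{(1-b)^{1+1/q}}\le\frac{p^{1/q}}{q}\int_0^q\frac{b\,db}{(1-b)^{1+1/q}}=qp^{1/\rho}.\tag{7}$$
Here the last integral equals $q^2/p$, and $1/q-1=1/\rho$.

*Equality.* If $1/\rho$ is an integer, take $k=T-1=1/\rho$, with $T$ sensors and $U(S)=\min(|S|/k,1)$. Then $\mathrm{OPT}=1$ and $\mathbb E\,U(R_q)=1-p^T/k=1-qp^{1/\rho}$.

*Strictness.* Suppose that $\varphi(q)\to qp^{1/\rho}$ along a sequence of normal forms. By (7), $\int_0^q(b-\chi(b))\,db\to0$. Since $b-\chi(b)$ is concave and nonnegative on $[0,1]$, it tends to zero on that whole interval. Hence $\chi'\to1$ on $(0,1)$. Moreover,
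$$\chi'(b)=\mathbb E\sum_{i\in O}w_i\big((R_b\cap O)-i\big)\ge\mathbb E\sum_{i\in O}w_i(R_b-i)=p\varphi'(b).$$
So $\limsup\varphi'(b)\le1/p$ for each $b\in(0,1)$.

We now pass to a polymatroid dual. Fix $\epsilon\in(0,1)$, and let $Q=R_{1-\epsilon}$ and $c_i=\mathbb E\,w_i(Q)$. By (1), $W=\sum_ic_i$ satisfies $\limsup W\le1/p$. Define
$$U^*(Z)=\sum_{i\in Z}c_i-\mathbb E\,h\big(Q\cup(X\setminus Z)\big).$$
This function is submodular, and $U^*(\emptyset)=0$. It is non-decreasing, because adding $i$ to $Z$ raises the expectation by at most $c_i$.

The random set $X\setminus O$ has marginals $q$, which is the duty cycle for the ratio $1/\rho$. Its expected $U^*$-value is $qW$. A set that includes each element independently with probability $q$ has expected value $qW-\varphi((1-\epsilon)q)$. Therefore
$$\varphi\big((1-\epsilon)q\big)\le\big(1-\kappa(1/\rho)\big)\,qW.$$
Convexity gives $\varphi'\le1/p$ on $[0,q]$, so the left side is at least $\varphi(q)-\epsilon q/p$. Take the limit along the sequence, and then let $\epsilon\to0$:
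$$qp^{1/\rho}\le\big(1-\kappa(1/\rho)\big)\frac qp.$$
Thus $\kappa(1/\rho)\le1-p^{1+1/\rho}=\beta(1/\rho)$. By Theorem 5.1, $1/\rho$ is an integer. This proves strictness for $\kappa$ in all other cases, and strictness for $\gamma$ follows from $\gamma\ge\kappa$. ∎
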